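\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{On the time needed to identify a Volterra system with long memory on a band of frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Narrowband stimulation is used when only the in-band behaviour of a nonlinear system is wanted. This paper determines how long such an experiment must last. The number of inputs $M$, the Volterra order $Q$ and the band $A$ are fixed, and the memory $L$ tends to infinity. Inputs have bounded power and noise is worst-case. Identification is called stable if the error is at most a constant times the noise level, down to levels exponentially small in $L$. Put $T_k=(ML)^k\max 1_A^{*k}/k!$, where $1_A^{*k}$ is the $k$-fold convolution of the indicator of the band. The shortest experiment that stably identifies every kernel on $A$ has length asymptotic to $T_Q$. Input concentrated on $A$ attains this length, and no input of any spectrum improves on it. Measuring the $k^{\rm th}$ kernel alone, on a narrow band about a carrier, takes time $(\lfloor (Q-k)/2\rfloor+1)T_k$. Measuring the linear kernel at baseband takes time $QML$. For shorter experiments on these two kinds of band, the best exponent of the noise level in the error of the linear kernel is found. It is a step function of the duration.
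\end{abstract}

\section{Introduction}
A nonlinear system can be probed with broadband noise \cite{LS} or with signals confined to a few frequencies \cite{VS,BTC}. The second choice is attractive when the response is needed on only one band, and when stimulation may disturb the system, as it does in neuroscience. The stimulus should then also be brief.

Lepage and Ching \cite{LC} proposed driving all inputs of a multiple-input multiple-output (MIMO) Volterra system at once with discrete prolate spheroidal sequences (DPSSs). Their estimates indicate that higher-order responses are suppressed, so that inner products reveal the linear connections. They expect the method to say little about the higher-order kernels. Their work raises three questions. How long must a narrowband experiment last to determine the whole in-band system? How much time is saved if only one kernel, such as the linear one, is wanted? How accurate can a still shorter experiment be?

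This paper studies these questions for fixed order $Q$, a fixed number of inputs $M$, a fixed band $A$ and memory $L\to\infty$, with bounded input power and worst-case noise. The answers are expressed through
\begin{equation}\label{eq:T}
T_k=\frac{(ML)^k}{k!}\,\max_f\,1_A^{*k}(f).
\end{equation}
The results are as follows.
\begin{enumerate}
\item The whole in-band system can be identified stably in time $(1+\epsilon)T_Q$, with input concentrated on $A$. In time $(1-\epsilon)T_Q$, every input leaves some system with a large in-band kernel and an exponentially small output.
\item If $A$ keeps even and odd responses apart, as a narrow band about a carrier does, the corresponding threshold for the $k^{\rm th}$ kernel alone is $(\lfloor(Q-k)/2\rfloor+1)T_k$. For the full band it is $(Q-k+1)T_k$.
\item At baseband the threshold for the linear kernel is $QML$, whatever the bandwidth.
\item At baseband and about a carrier, the best error exponent for the linear kernel is constant between consecutive multiples of $ML$. It jumps at each multiple up to the threshold.
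\end{enumerate}

The first result is a $2NW$ theorem for nonlinear systems. Let $A=[-W,W]$ with $QW\le\frac12$. The system has about $D=(2WML)^Q/Q!$ in-band coefficients. In $N$ samples an in-band input has about $2NW$ degrees of freedom, and the output has about $2NWQ$. For $Q\ge3$ neither count gives the threshold, which is
\begin{equation}\label{eq:2NW}
D=\frac{2NW}{s_Q},\qquad s_Q=\frac1\pi\int_{-\infty}^\infty\Big(\frac{\sin x}{x}\Big)^Qdx .
\end{equation}
Here $s_1=s_2=1$, $s_3=\frac34$, $s_4=\frac23$ and $s_Q\sim\sqrt{6/(\pi Q)}$. The reason is that coefficients must be counted separately at each output frequency. The most crowded frequency sets the duration.

Earlier work on Volterra excitation mostly gives sufficient conditions. Persistence of excitation by random and pseudorandom inputs is studied in \cite{NV}, and exact cross-correlation schemes are built in \cite{OPS}. Finite-sample bounds for white input appear in \cite{KG,TFS}. Separating orders by repeating an input at several gains is classical \cite{BTC}. Carini, Forti and Orcioni have recently developed this method and optimized its gains \cite{CFO1,CFO2}. Results 2 and 3 show that, in the cases they cover, no other design separates the orders in asymptotically less time. A sharp duration for in-band identification, or for a single lower-order kernel, does not appear to have been published.

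The lower bounds use dimension counting in the manner of Landau \cite{Landau}, and of Kailath's criterion for linear time-varying channels \cite{WPK}. Multiplying by powers of a generic form is a device familiar from lower bounds on Waring rank \cite{CCG}. The upper bound needs an estimate of Bai--Yin type \cite{BY}. It is proved by the barrier method of \cite{BSS,SV}, with a correction step modelled on the regularity shifts of \cite{CT}. The method was applied to summands of higher rank in \cite{You}.

Section \ref{s:bg} fixes the model. Sections \ref{s:low} and \ref{s:up} prove the lower and upper bounds. Section \ref{s:lin} treats the linear kernel, and Section \ref{s:disc} discusses the limitations. The appendices contain the three longer arguments.

\section{Background \& Preliminaries}\label{s:bg}
The main symbols are listed in Table \ref{tab}. The constants $c,C>0$ may change from line to line. They depend on fixed parameters, and never on $L$, the input, the system or the noise level. A quantity is \emph{negligible} if it is $O(e^{-cL})$. The parameter $\eta$ is chosen small in terms of $\epsilon$ before $L\to\infty$, and constants in $O(\eta)$ depend only on $M,Q,A$. The norm $\|\cdot\|$ is Euclidean for sequences and kernels, and is the operator norm for matrices.

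\begin{table}[h]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Description\\ \hline\hline
$M,\ Q,\ L$ & Number of inputs, Volterra order, memory\\ \hline
$A$ & Band on which the kernels are wanted\\ \hline
$N,\ \sigma$ & Length of the experiment, root-mean-square noise level\\ \hline
$T_k$ & Unit of time for the $k^{\rm th}$ kernel, Eqn. \eqref{eq:T}\\ \hline
$\mathcal E_k(N,\sigma)$ & Best worst-case in-band error, Eqn. \eqref{eq:E}\\ \hline
\end{tabular}
\caption{Key Parameters}\label{tab}
\end{table}

\subsection{Discrete Prolate Spheroidal Sequences}
Frequencies lie in $\T=\mathbb R/\mathbb Z$, and $\hat z(f)=\sum_tz_te^{-2\pi ift}$. Fix an interval $\Omega\subset\T$ of length $|\Omega|\in(0,1)$. The DPSSs of length $n$, modulated to $\Omega$, form an orthonormal basis $v_0,\dots,v_{n-1}$ of $\mathbb C^n$. Their concentrations $\lambda_j=\int_\Omega|\hat v_j|^2$ satisfy \cite{Slepian,DW}
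\begin{equation}\label{eq:slep}
1-\lambda_j\le Ce^{-cn}\ \text{ for } j\le(1-\eta)n|\Omega|,\qquad
\lambda_j\le Ce^{-cn}\ \text{ for } j\ge(1+\eta)n|\Omega| .
\end{equation}
For $S\subset\T$, call a sequence $z$ \emph{$S$-limited} if $\|z\|\le L^C$ and $\int_{\T\setminus S}|\hat z|$ is negligible. The product of an $S$-limited and an $S'$-limited sequence is $(S+S')$-limited.

\begin{lemma}[Dimension of a Record]\label{l:dim}
Fix $n$ consecutive times, with $cL\le n\le L^C$. There is a subspace of $\mathbb C^n$, of dimension at most $(1+\eta)n|\Omega|+1$, such that every $\Omega$-limited sequence restricted to these times lies at negligible distance from it.
\end{lemma}
\begin{proof}
Take the span of the $v_j$ with $j<(1+\eta)n|\Omega|$. For every other $j$, Parseval's theorem gives $|\langle z,v_j\rangle|\le\|z\|\sqrt{\lambda_j}+\sqrt n\int_{\T\setminus\Omega}|\hat z|$, which is negligible.
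\end{proof}

A \emph{band} is a nonempty finite union $A=-A$ of closed intervals of positive length. Let $\ell$ be an even integer of the order of $L$. Unless stated otherwise, $\ell=2\lfloor\eta L/2\rfloor$. Define the binomial window $\varphi$ by $\hat\varphi(f)=\cos^\ell\pi f$. It is nonnegative, sums to one and is supported in $|t|\le\ell/2$. Also $\varphi_0\ge1/(\ell+1)$. Thus $\hat\varphi/\varphi_0$ is an even probability density, negligible outside any fixed neighbourhood of zero. The \emph{band filter} for $A$ is given by $\hat\chi=e^{-\pi i\ell f}\,(1_A*\hat\varphi)/\varphi_0$. It is real and supported in $[0,\ell]$. For large $L$,
\begin{equation}\label{eq:chi}
|\hat\chi|\le1,\qquad |\hat\chi|\ge\tfrac13\text{ on }A,\qquad \hat\chi\text{ is negligible outside any fixed neighbourhood of }A.
\end{equation}

\subsection{Volterra Systems and Experiments}
The outputs of a MIMO system can be processed separately, so one output is considered. Let $x_t\in\mathbb R^{ML}$ collect the samples $u_{m,t-\tau}$ with $1\le m\le M$ and $0\le\tau<L$. The output is
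\begin{equation}\label{eq:volt}
y_t=\sum_{q=1}^Q\gamma^{(q)}\cdot x_t^{\otimes q},
\end{equation}
where the kernels $\gamma^{(q)}$ are arbitrary real symmetric tensors and the dot is the bilinear pairing. As in \cite{LC}, there is no constant term. Put $\|\gamma\|^2=\sum_q\|\gamma^{(q)}\|^2$. The generalized frequency response $\Gamma^{(k)}$ is the Fourier transform of $\gamma^{(k)}$ in its $k$ lags. The in-band size of a kernel is
\[
\|\gamma^{(k)}\|_A^2=\sum_{m_1,\dots,m_k}\int_{A^k}\big|\Gamma^{(k)}_{m_1,\dots,m_k}({\bf f})\big|^2\,d{\bf f}.
\]

An \emph{experiment of length $N$} uses a real input supported in $[0,N)$, with $\sum_tu_{m,t}^2\le N$ for each $m$. The output is recorded for $0\le t<N$, with additive noise of root-mean-square (rms) value at most $\sigma$. Define
\begin{equation}\label{eq:E}
\mathcal E_k(N,\sigma)=\inf_u\ \sup\big\{\|\gamma^{(k)}\|_A:\ \|\gamma\|\le1,\ \|y\|_{\rm rms}\le\sigma\big\},
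\end{equation}
where the infimum is over experiments of length at most $N$. The minimax error over systems with $\|\gamma\|\le1$ lies between $\mathcal E_k$ and $2\mathcal E_k$. Indeed, a system in \eqref{eq:E} and its negative are both consistent with a zero record. Conversely, half the difference of two systems consistent with one record meets the constraints in \eqref{eq:E}.

\begin{definition}[Measurement Time]
The $k^{\rm th}$ kernel is \emph{stably measurable} in time $N=N(L)$ if there are $c,C>0$ such that $\mathcal E_k(N,\sigma)\le C\sigma$ for all large $L$ and all $\sigma\ge e^{-cL}$. Its \emph{measurement time} is $T=T(L)$ if, for every $\epsilon\in(0,1)$, this holds for $N=(1+\epsilon)T$ and fails for $N=(1-\epsilon)T$.
\end{definition}

\begin{definition}[Parity Separation]
Write $qA$ for the $q$-fold sumset of $A$. The band \emph{separates parity} if $0\notin qA$ for every odd $q<2Q$. In that case $qA\cap q'A=\emptyset$ whenever $q,q'\le Q$ have opposite parity.
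\end{definition}

For every band, $T_1=ML$. For $A=\T$, $T_k=(ML)^k/k!$. For the baseband $[-W,W]$ with $kW\le\frac12$, the maximum in \eqref{eq:T} is $s_k(2W)^{k-1}$, which gives \eqref{eq:2NW}. A \emph{narrow band about a carrier} is $\pm f_0+[-W,W]$ with $2QW<f_0$ and $2Q(f_0+W)<1$. It separates parity, and its maximum is $\binom{k}{\lfloor k/2\rfloor}s_k(2W)^{k-1}$.

\section{Systems Hidden from a Short Experiment}\label{s:low}
The first step is to find many kernels whose outputs occupy one short frequency interval, whatever the input. For a complex kernel $h$ of order $k$, write $y^h_t=h\cdot x_t^{\otimes k}$ for $t\in\mathbb Z$. All experiments in this section have length at most $L^C$.

\begin{lemma}[Kernels Sharing an Output Interval]\label{l:test}
There is a fixed interval $\Omega$ and, for large $L$, a space $\cK$ of complex symmetric kernels of order $k$, with lags in $[\ell,L-\ell)$, such that
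\[
\dim\cK\ge(1-O(\eta))\,T_k|\Omega| .
\]
Every unit $h\in\cK$ has $\|h\|_A\ge\frac34$, and $y^h$ is $\Omega$-limited in every experiment.
\end{lemma}
\begin{proof}
Choose an interval $\Omega_0$, of length less than $\frac12$, on which $1_A^{*k}$ is at least $1-\eta$ times its maximum. Pack $A$ with intervals of a small fixed width $\omega$, leaving out a set of measure $O(\omega)$. For each interval and each channel, take the first $\lfloor(1-4\eta)\omega L\rfloor$ modulated DPSSs on the lags $[\ell,L-\ell)$. Call these vectors $e_a\in\mathbb C^{ML}$, and let $f_a$ be the centre of the interval of $e_a$. By \eqref{eq:slep}, each $e_a$ has negligible energy outside its interval. Their Gram matrix therefore differs negligibly from the identity.

Let $\cK$ be spanned by the symmetrized products $e_{a_1}\otimes\dots\otimes e_{a_k}$ with $\sum_if_{a_i}\in\Omega_0$. Its dimension is at least $1/k!$ times the number of such ordered tuples. As $\omega\to0$, the number of admissible tuples of intervals, multiplied by $\omega^k$, tends to $\int_{\Omega_0}1_A^{*k}$. For small $\omega$, the dimension bound follows with $\Omega=\Omega_0+[-k\omega,k\omega]$.

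A unit $h\in\cK$ is a combination of $O(L^k)$ admissible products with bounded coefficients. Each product has negligible energy outside $A^k$. Its output is a product of $k$ filtered inputs, each limited to the interval of its filter, and so is $\Omega$-limited.
\end{proof}

Higher-order terms enter through products $\rho_t^i\,y^h_t$, where $\rho$ is itself a Volterra output. If $\rho$ varies slowly, these products stay close to $\Omega$ in frequency. A short record must then satisfy a linear relation among them. The next lemma turns such a relation into a system that is hard to see.

\begin{lemma}[From a Relation to a Hidden System]\label{l:hide}
Let $d\in\{1,2\}$ and $k+dr\le Q$, and let $\rho_t=g\cdot x_t^{\otimes d}$ with $\|g\|\le L^C$. Let $h_0,\dots,h_r$ be kernels of order $k$ with $\max_i\|h_i\|=1$ and $\|h_i\|_A\ge\frac34\|h_i\|$. Suppose that $0<\theta\le1\le H$ and that, for $0\le t<N$ and all $i$,
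\begin{equation}\label{eq:rel}
|y_t^{h_i}|\le H\|h_i\|\max(|\rho_t|,\theta)^{1/d},\qquad \Big|\sum_{j=0}^r\rho_t^j\,y_t^{h_j}\Big|\le\delta .
\end{equation}
Then some real system has $\|\gamma\|\le1$, $\|\gamma^{(k)}\|_A\ge L^{-C}\theta^r/H$, and $|y_t|\le\theta^{r+1/d}+\delta$ for $0\le t<N$.
\end{lemma}
\begin{proof}
Let $s$ maximize $\theta^s\|h_s\|$, and put $\mu=\|h_s\|$. Then $\|h_i\|\le\theta^{s-i}\mu$ for all $i$, and $\theta^s\mu\ge\theta^r$. The sequence
\[
z_t=\sum_{i\ge s}\rho_t^{i-s}y_t^{h_i}
\]
is the output of a complex system of order at most $Q$. Its $k^{\rm th}$ kernel is $h_s$, and its norm is at most $L^C\theta^{-r}\mu$.

If $|\rho_t|\le\theta$, each term of $z_t$ has modulus at most $H\mu\theta^{1/d}$. If $|\rho_t|>\theta$, the relation in \eqref{eq:rel} gives
\[
|z_t|\le\theta^{-s}\delta+\sum_{i<s}|\rho_t|^{i-s}|y_t^{h_i}|
\le\theta^{-r}\mu\delta+H\mu\theta^{1/d}\sum_{i<s}(\theta/|\rho_t|)^{s-i-1/d}.
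\]
In both cases $|z_t|\le\theta^{-r}\mu\delta+(r+1)H\mu\theta^{1/d}$. Multiply the system by $\theta^r/((r+1)L^CH\mu)$. Then keep its real or its imaginary part, whichever has the larger in-band $k^{\rm th}$ kernel.
\end{proof}

The following fact supplies a linear $\rho$. Given $n\le L^C$ real vectors $z_t$ of dimension $p\le L^C$, there is a vector $g$ with
\begin{equation}\label{eq:generic}
\|g\|\le4n\sqrt{2p},\qquad |g\cdot z_t|\ge\|z_t\|\quad\text{for all }t.
\end{equation}
To see this, take $4n$ times a standard Gaussian vector. The first condition fails with probability at most $\frac12$, and the second with probability at most $\frac14$.

\begin{theorem}[Lower Bound for Every Input]\label{t:low}
Let $k\ge1$, $r\ge0$ and $d\in\{1,2\}$ be integers with $k+dr\le Q$. If $d=1$, assume either that $A=\T$, or that $k=1$ and $A$ contains a neighbourhood of zero. For each $\epsilon\in(0,1)$ there are $c,C>0$ such that, for large $L$, $N\le(1-\epsilon)(r+1)T_k$ and $e^{-cL}\le\sigma\le1$,
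\[
\mathcal E_k(N,\sigma)\ge
\begin{cases}\frac12,& r=0,\\[2pt] L^{-C}\,\sigma^{\frac{dr}{dr+1}+\epsilon},& r\ge1.\end{cases}
\]
\end{theorem}
\begin{proof}
Fix an experiment. Put $n=\lfloor(1-\epsilon)(r+1)T_k\rfloor$, and define $\theta$ by $\theta^{r+1/d}=\sigma/2$.

Suppose first that $d=2$. This may be assumed when $r=0$. The window $w=1_{[\ell/2,\,L-\ell/2)}*\varphi$ is nonnegative, is supported in $[0,L)$ and equals one on $[\ell,L-\ell)$. Let
\[
\rho_t=\sum_{m,\tau}w_\tau\,u_{m,t-\tau}^2
\]
be the input energy held in memory. The transform $\hat\rho$ has the factor $\hat\varphi$, so $\rho$ is limited to any fixed neighbourhood of zero. Take $\cK$ and $\Omega$ from Lemma \ref{l:test}. For $h\in\cK$, the Cauchy--Schwarz inequality gives
\[
|y^h_t|\le\|h\|\rho_t^{k/2}\le L^C\|h\|\rho_t^{1/2}.
\]

If $h_0,\dots,h_r\in\cK$ have norm at most one, then $\sum_i\rho^iy^{h_i}$ is $\Omega'$-limited, for a fixed interval with $|\Omega'|\le(1+\eta)|\Omega|$. Restrict this sum to $[0,n)$ and project it onto the subspace of Lemma \ref{l:dim}. This defines a linear map on $\cK^{r+1}$. For small $\eta$,
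\[
(r+1)\dim\cK\ge(1-O(\eta))(r+1)T_k|\Omega|>(1+\eta)n|\Omega'|+1,
\]
so the map has a null vector with $\max_i\|h_i\|=1$. For this vector, \eqref{eq:rel} holds with $H=L^C$ and negligible $\delta$. Choose $c$ so small that $\delta\le\sigma/2$.

For $r\ge1$, Lemma \ref{l:hide} gives the claim. For $r=0$, the symmetry of $A$ gives $\|h_0\|_A^2=\|{\rm Re}\,h_0\|_A^2+\|{\rm Im}\,h_0\|_A^2$. One of these two real kernels has in-band norm at least $3/(4\sqrt2)>\frac12$, and its output is at most $\delta$.

Suppose next that $d=1$ and $A=\T$. Choose $\rho_t=g\cdot x_t$ by \eqref{eq:generic}, so that $|\rho_t|\ge\|x_t\|$ on $[0,n)$. Let $\cK$ consist of all symmetric kernels of order $k$. Then $|y_t^h|\le\|h\|\|x_t\|^k\le L^C\|h\||\rho_t|$ and $(r+1)\dim\cK\ge(r+1)T_k>n$. Hence \eqref{eq:rel} has a solution with $H=L^C$ and $\delta=0$, and Lemma \ref{l:hide} applies.

The remaining case, $d=k=1$, is proved in Appendix \ref{a:base}.
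\end{proof}

\begin{remark}[Feedback]
The bound also holds when each input sample is chosen by a deterministic rule from earlier readings. Apply the theorem to the input that the rule produces when all readings are zero.
\end{remark}

\section{Identification by Band-Concentrated Input}\label{s:up}
For $k\ge2$ the input will be a succession of periodic Gaussian records, that is, multisines with Gaussian amplitudes. Set
\[
A^+=A+[-\eta,\eta],\qquad L_1=L+\ell,\qquad P=L\lceil1/\eta\rceil .
\]
On $\mathbb R^{M\times\mathbb Z_P}$, let $\mathsf B$ project onto the frequencies $j/P\in A^+$, and let $\mathsf T$ project onto the lags $[0,L_1)$. Let $\mathsf V$ project onto the eigenvectors of $\mathsf{BTB}$ with eigenvalue at least $1-\eta$. These are the well-concentrated periodic Slepian sequences. Write $\xi^{[t]}_{m,\tau}=\xi_{m,\tau-t}$ for a cyclic shift.

\begin{proposition}[Excitation by Periodic Noise]\label{p:exc}
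Let $k\ge2$. There is an integer $K$, with $KP\le(1+O(\eta))T_k$, that has the following property. Let $\xi,\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors in $\mathbb R^{M\times\mathbb Z_P}$. With probability tending to one, every real polynomial $F(\xi)$ of degree at most $k$ that depends only on $\mathsf V\xi$ satisfies
\[
\frac1{KP}\sum_{b=1}^K\sum_{t\in\mathbb Z_P}F\big(\xi_b^{[t]}\big)^2\ge c\;\E F(\xi)^2 .
\]
\end{proposition}
The proof occupies Appendices \ref{a:mom} and \ref{a:bar}.

\begin{theorem}[Upper Bound]\label{t:up}
Let $1\le k\le Q$ and $\epsilon>0$. Put $\nu=\lfloor(Q-k)/2\rfloor+1$ if $A$ separates parity, and $\nu=Q-k+1$ otherwise. For large $L$ there is an experiment of length at most $(1+\epsilon)\nu T_k$ in which every system satisfies
\begin{equation}\label{eq:stable}
\|\gamma^{(k)}\|_A\le C\|y\|_{\rm rms}+e^{-cL}\|\gamma\| .
\end{equation}
The input energy outside any fixed neighbourhood of $A$ is negligible.
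\end{theorem}
\begin{proof}
By homogeneity, assume $\|\gamma\|=1$. Let $d=2$ if $A$ separates parity, and $d=1$ otherwise. In the first case, take $\eta$ so small that $A^+$ also separates parity. Fix distinct gains $a_1,\dots,a_\nu\in(0,\frac12]$. Solving a Vandermonde system gives weights $w_i$ with
\begin{equation}\label{eq:van}
\sum_iw_ia_i^k=1,\qquad \sum_iw_ia_i^{k+dj}=0\quad(1\le j<\nu).
\end{equation}
The input is a driving signal passed through the band filter $\chi$ for $A$. Its concentration follows from \eqref{eq:chi}. Seen from the driving signal, the system has memory $L_1$ and kernels $g^{(q)}$ with transforms $\Gamma^{(q)}({\bf f})\prod_i\hat\chi(f_i)$. In particular,
\begin{equation}\label{eq:g}
\|\gamma^{(k)}\|_A\le3^k\|g^{(k)}\|_A .
\end{equation}

\emph{Case $k=1$.} Use $\nu M$ slots of length $L_1$. Slot $(m,i)$ begins with an impulse of height $a_i\sqrt L$ on channel $m$, and the whole response lies within the slot. The power constraint holds. Combine the slots of channel $m$ with the weights $w_i$. By \eqref{eq:van}, the result is $\sqrt L\,g_m^{(1)}$, plus responses of even order if $d=2$. A response of even order $q$ is $qA^+$-limited and has length $L_1$, so it then has negligible energy on $A$. Hence $\sqrt L\|g^{(1)}\|_A\le C\sqrt L\|y\|_{\rm rms}+O(e^{-cL})$, and \eqref{eq:g} gives \eqref{eq:stable}.

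\emph{Case $k\ge2$.} Take $\xi_1,\dots,\xi_K$ as in Proposition \ref{p:exc}. For each pair $(b,i)$, play $a_i\xi_b$ periodically, in reversed time, for $P+L_1$ samples. Append $\ell$ zeros at the end of the experiment. The total length is
\[
N=\nu K(P+L_1)+\ell\le(1+O(\eta))\,\nu T_k .
\]
Each driving channel has expected energy at most $N/4$. By Chebyshev's inequality its energy is at most $N$ with probability tending to one, and filtering does not increase it. Fix a realization for which this bound and Proposition \ref{p:exc} both hold. The last $P$ outputs of segment $(b,i)$ are
\[
\sum_qa_i^q\;g^{(q)}\cdot\big(\xi_b^{[t]}\big)^{\otimes q},\qquad t\in\mathbb Z_P .
\]

Let $v$ be a unit vector with lags in $[0,L)$, and let $v'=\chi*v$. Then $\mathsf Tv'=v'$, and $v'-\mathsf Bv'$ is negligible. It follows that $\|v'-\mathsf Vv'\|\le\eta^{-1}\|v'-\mathsf{BTB}v'\|$ is negligible. Replacing each $g^{(q)}$ by $\mathsf V^{\otimes q}g^{(q)}$ therefore changes the kernels and these outputs negligibly. After this replacement, the term of order $q$ has its spectral lines in $qA^+$.

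For each $b$, combine the $\nu$ segments with the weights $w_i$. If $d=2$, also delete the lines in $qA^+$ for all $q\le Q$ with $q\not\equiv k\pmod2$. These operations have bounded norm, and they remove every order above $k$. What remains is $F(\xi_b^{[t]})$, where $F$ is a polynomial in $\mathsf V\xi$ that does not depend on $b$. Its degree is at most $k$, and its kernel of order $k$ is $\mathsf V^{\otimes k}g^{(k)}$. Orthogonality of the Wiener expansion gives $\E F^2\ge k!\,\|\mathsf V^{\otimes k}g^{(k)}\|^2$. Proposition \ref{p:exc} and \eqref{eq:g} now give \eqref{eq:stable}.
\end{proof}

\begin{corollary}[Measurement Times]\label{c:time}
Fix $M$, $Q$ and a band $A$, and let $L\to\infty$.
\begin{enumerate}
\item The measurement time of the $Q^{\rm th}$ kernel is $T_Q$. Moreover, one experiment of length at most $(1+\epsilon)T_Q$, with input concentrated as in Theorem \ref{t:up}, satisfies \eqref{eq:stable} for all $k\le Q$ at once.
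\item If $A$ separates parity, the measurement time of the $k^{\rm th}$ kernel is $(\lfloor(Q-k)/2\rfloor+1)T_k$.
\item If $A=\T$, the measurement time of the $k^{\rm th}$ kernel is $(Q-k+1)(ML)^k/k!$.
\item If $A$ contains a neighbourhood of zero, the measurement time of the linear kernel is $QML$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{t:up} gives stability above each stated time. Below it, apply Theorem \ref{t:low} with $r=\nu-1$, taking $d=2$ in the first two cases and $d=1$ in the last two. It is enough to consider $\epsilon$ so small that the exponent there is less than one. Then, for every small $c'>0$, the ratio $\mathcal E_k/\sigma$ at $\sigma=e^{-c'L}$ grows exponentially in $L$.

For the second statement in item 1, note that the experiment for a kernel $k<Q$ has length $o(T_Q)$. Repeat each of these experiments until it fills a time $\eta T_Q$, and append the experiment for $k=Q$. Leave $L$ zeros between consecutive runs. Each kernel then occupies a fixed fraction of the record, so \eqref{eq:stable} persists with a larger $C$.
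\end{proof}

\begin{remark}[A Third-Order System]
The simulations of \cite{LC} probe a third-order system near a carrier. For $Q=3$ and a narrow band about a carrier, the linear, quadratic and cubic kernels have measurement times $2ML$, $2W(ML)^2$ and $\frac32W^2(ML)^3$. Narrowing the band shortens the last two and leaves the first unchanged.
\end{remark}

\section{Linear Narrowband Identification}\label{s:lin}
Below the measurement time, the linear kernel can still be estimated by using weak input. This suppresses the nonlinear terms and amplifies the noise. The best possible balance is as follows.

\begin{theorem}[Accuracy Against Duration]\label{t:stair}
Assume that $A$ contains a neighbourhood of zero and put $d=1$, or that $A$ separates parity and put $d=2$. Let $r\ge1$ be an integer with $1+dr\le Q$. Fix $b\in(r,r+1)$ and $\epsilon>0$. There are $c,C>0$ such that, for large $L$ and $e^{-cL}\le\sigma\le1$,
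\[
L^{-C}\sigma^{\frac{dr}{dr+1}+\epsilon}\le\mathcal E_1(bML,\sigma)\le L^{C}\sigma^{\frac{dr}{dr+1}} .
\]
\end{theorem}
\begin{proof}
The left inequality follows from Theorem \ref{t:low}. For the right one, take the input of Theorem \ref{t:up} for $k=1$ and systems of order $dr$. It has $\nu=r$, so its length can be taken below $bML$. Scale it by $a\le1$. The orders up to $dr$ then act as a system with kernels $a^q\gamma^{(q)}$. The higher orders add at most $L^Ca^{dr+1}$ to each output. If $\|\gamma\|\le1$ and $\|y\|_{\rm rms}\le\sigma$, Eqn. \eqref{eq:stable} gives
\[
a\|\gamma^{(1)}\|_A\le C\sigma+L^Ca^{dr+1}+ae^{-cL}.
\]
Set $a=\sigma^{1/(dr+1)}$.
\end{proof}

As $N/(ML)$ passes through the integers, the baseband exponent of $\sigma$ takes the values $0,\frac12,\frac23,\dots,\frac{Q-1}Q,1$. About a carrier it takes the values $0,\frac23,\frac45,\dots$, and reaches $1$ after $\lceil Q/2\rceil$ steps. Suppression of the nonlinear response, the mechanism behind \cite{LC}, corresponds to $r=1$. When $Q\ge1+d$, it achieves the best exponent for durations between $ML$ and $2ML$.

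\section{Discussion \& Conclusions}\label{s:disc}
For long memory, the duration of an in-band experiment is set by the largest value of a convolution power of the band. The same quantity is present in \cite{LC}. For flat unit-energy spectra, the integral that controls the $Q^{\rm th}$ order response there has maximum $(2W)^{-Q/2}1_A^{*Q}(0)=s_Q(2W)^{(Q-2)/2}$. It measures how many combinations of input frequencies reach one output frequency, and so governs both the size of the response and the time needed to resolve it.

The optimal inputs for the linear kernel excite one channel at a time. In this regime, simultaneous stimulation cannot shorten the measurement, although it may reduce the peak amplitude or the constant in \eqref{eq:stable}.

There are three limitations. First, the results are asymptotic in $L$ with $M$, $Q$ and $A$ fixed. They do not describe systems whose memory is short compared with the reciprocal bandwidth. Second, the noise is worst-case, and the constants $c$ and $C$ are not optimized. The bounds that carry a factor $L^{\pm C}$ are informative only when $\sigma$ is below a power of $1/L$. Third, for a kernel $k<Q$ not covered by Corollary \ref{c:time}, the theorems locate the required time only between $(\lfloor(Q-k)/2\rfloor+1)T_k$ and $(Q-k+1)T_k$. The simplest open case is the quadratic kernel of a cubic system at baseband.

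\appendices
\section{The Linear Kernel at Baseband}\label{a:base}
This appendix proves Theorem \ref{t:low} for $d=k=1$, $r\ge1$ and $A\supset[-W,W]$. Recall that $n=\lfloor(1-\epsilon)(r+1)ML\rfloor$ and $\theta=(\sigma/2)^{1/(r+1)}$. The multiplier $\rho$ must be linear in the input and much slower than the outputs $y^h$. It must also dominate them. A suitable bandwidth is found by the pigeonhole principle.

Put $p=\lceil\eta^{-2}\rceil$ and $\ell=2\lfloor\eta L/(18p)\rfloor$. For $1\le i\le2p+1$, let $W_i=\eta^iW$ and let $\chi_i$ be the band filter for $[-W_i,W_i]$. Define
\[
\psi_i=\chi_1*\dots*\chi_i,\qquad J_i=[i\ell,\,L-2i\ell),\qquad a_i(t)=\max_{m,\ \tau\in J_i}|(\psi_i*u_m)_{t-\tau}| .
\]
Then $|J_i|\ge(1-\eta)L$ and $a_1(t)\le\sqrt n\le L$. Each $\chi_i$ is supported in $[0,\ell]$ and has $\ell^1$ norm at most $L$. Therefore
\begin{equation}\label{eq:nest}
a_{i+1}(t')\le L\,a_i(t)\qquad\text{whenever }|t-t'|\le\ell .
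\end{equation}

Cover $[0,n)$ by $\lceil n/\ell\rceil$ blocks of $\ell$ consecutive times. For each block, let $\alpha_i$ be the larger of $\theta$ and the maximum of $L^{-i}a_i$ on the block. By \eqref{eq:nest}, $1\ge\alpha_1\ge\alpha_2\ge\dots\ge\theta$. The $p$ numbers $\log(\alpha_i/\alpha_{i+2})$ with $i<2p$ odd thus sum to at most $\log(1/\theta)$. For some such $i$, the average over blocks is at most $\eta^2\log(1/\theta)$. Fix this $i$. Only $p$ values are possible, so all constants below are uniform.

Call a block \emph{good} if $\alpha_i\le\theta^{-\eta}\alpha_{i+2}$. By Markov's inequality, at most a fraction $\eta$ of the blocks are not good. By \eqref{eq:nest}, every $t$ in a good block satisfies
\begin{equation}\label{eq:good}
a_i(t)\le L^i\theta^{-\eta}\max(\theta,a_{i+1}(t)).
\end{equation}
Use \eqref{eq:generic} to choose a linear combination $\rho_t$ of the samples $(\psi_{i+1}*u_m)_{t-\tau}$, $\tau\in J_{i+1}$, with $|\rho_t|\ge a_{i+1}(t)$ on $[0,n)$. Its kernel has lags in $[0,L)$ and norm at most $L^C$. The sequence $\rho$ is $[-2\eta W_i,2\eta W_i]$-limited.

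On each channel, take the first $\lfloor(1-\eta)2W_i|J_i|\rfloor$ DPSSs for $[-W_i,W_i]$ on the lags $J_i$. Let $\cK_0$ consist of the kernels $h=\psi_i*v$ with $v$ in their span. These kernels have lags in $[0,L)$. By \eqref{eq:slep} and \eqref{eq:chi}, $\|h\|\ge c\|v\|$ and $\|h\|_A\ge\frac34\|h\|$. Moreover $|y_t^h|\le L^C\|h\|a_i(t)$, and $y^h$ is $[-W_i,W_i]$-limited when $\|h\|\le1$.

Let $\cK\subset\cK_0$ consist of the kernels whose output, on each block that is not good, is orthogonal to the subspace of Lemma \ref{l:dim}. This imposes $O(\eta)W_iL$ linear conditions, so
\[
\dim\cK\ge(1-O(\eta))\,2W_iML .
\]
For nonzero $h\in\cK$, the ratio $|y_t^h|/\|h\|$ is negligible on those blocks. It is at most $\theta$ if the constant $c$ in the theorem is small. Together with \eqref{eq:good}, this gives the first condition of \eqref{eq:rel} on all of $[0,n)$, with $H=L^C\theta^{-\eta}$.

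For $h_j\in\cK$ of norm at most one, the sum $\sum_{j=0}^r\rho^jy^{h_j}$ is limited to an interval of length $2W_i(1+2r\eta)$. For small $\eta$,
\[
(r+1)\dim\cK>(1+\eta)\,n\cdot2W_i(1+2r\eta)+1 .
\]
As in the case $d=2$, Lemma \ref{l:dim} gives the second condition of \eqref{eq:rel} with negligible $\delta\le\sigma/2$. Lemma \ref{l:hide} yields $\mathcal E_1\ge L^{-C}\theta^{r+\eta}$, which implies the claim for $\eta\le\epsilon$. \qed

\section{Moments of the Response to Periodic Noise}\label{a:mom}
Proposition \ref{p:exc} is deduced from the following lemma, which is proved in Appendix \ref{a:bar}. The symbol $\preceq$ denotes the semidefinite order.

\begin{lemma}[Smallest Eigenvalue]\label{l:bar}
Let $n\to\infty$. Let $X$ be a random positive semidefinite matrix of dimension at most $n^C$, with $\E X=I$. Define the deterministic linear map $\cS(D)=\E[XDX]$, and assume:
\begin{enumerate}
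\item[(a)] $\cS(I)\preceq nI$.
\item[(b)] For each fixed $0\preceq R\preceq I$ there is a function $\zeta\ge0$ of $X$, with $\E\zeta^2\le Cn^{5/2}$, such that $0\preceq\Delta\preceq RXR$ implies $\|\cS(\Delta)\|\le\zeta+C\sqrt n\,\|\Delta\|$.
\end{enumerate}
Let $X_1,\dots,X_K$ be independent copies of $X$, with $K/n\to\varrho\in(1,\infty)$. Then, with probability tending to one,
\[
\sum_bX_b\succeq\big((\sqrt\varrho-1)^2-o(1)\big)\,nI .
\]
\end{lemma}

Three standard Gaussian facts are used \cite{Janson}. The first is that the Wiener expansion identifies the polynomials of degree at most $k$ in $\xi$, under the $L^2$ norm, with $\mathcal H=\bigoplus_{q=0}^k{\rm Sym}^q(\mathbb C^{MP})$. In this identification,
\[
F(\xi)=Z^*F,\qquad Z=\big(:\!\xi^{\otimes q}\!:/\sqrt{q!}\big)_{q\le k},\qquad\E ZZ^*=I,
\]
where colons denote Wick products. The second is that the expectation of a product of Wick products is the sum over pairings with no pair inside one factor. The third is that, on polynomials of bounded degree, the $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of the dimension.

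Use the Fourier basis of $\mathbb C^{MP}$, indexed by a channel and a frequency in $\mathbb Z_P$. The product of two Fourier coordinates of $\xi$ has expectation one if they have the same channel and opposite frequencies, and zero otherwise. The coordinates $Z_\alpha$ of $Z$ are indexed by tuples $\alpha$ of at most $k$ such indices. Let $|\alpha|\in\mathbb Z_P$ be the total frequency of $\alpha$. Let $\Pi_j$ project $\mathcal H$ onto total frequency $j$. Its rank is $O(P^{k-1})$. With $Z_j=\Pi_jZ$, Parseval's theorem gives
\begin{equation}\label{eq:X}
\frac1P\sum_t|F(\xi^{[t]})|^2=F^*X_0F,\qquad X_0=\sum_{j\in\mathbb Z_P}Z_jZ_j^* .
\end{equation}
Thus $\E X_0=I$, and $X_0$ has rank at most $P$. The polynomials in $\mathsf V\xi$ form the range of the projection $\Lambda=\bigoplus_q\mathsf V^{\otimes q}$ in $\mathcal H$. Lemma \ref{l:bar} will be applied to $X=\Lambda X_0\Lambda$ on this range.

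\subsection{A Variance Bound}
For a matrix $D$ on $\mathcal H$, let $G(D)$ be the $P\times P$ matrix with entries $Z_j^*DZ_{j'}$. Its mean is diagonal, with entries $\tr(\Pi_jD)$. Writing $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm,
\begin{equation}\label{eq:var}
{\rm Var}\,G(D)_{jj'}\le CP^{k-2}\,\|\Pi_jD\Pi_{j'}\|_{\rm HS}^2 .
\end{equation}
To prove this, extend $D$ by zero on the orthogonal complement of the symmetric tensors. Consider the covariance matrix of the variables $\overline{Z_\alpha}Z_\beta$ with $|\alpha|=j$ and $|\beta|=j'$. Its entries are bounded. The entry in row $(\alpha,\beta)$ and column $(\alpha',\beta')$ is a sum over pairings that join the two groups at least once. Such a pairing joins $a\le k-1$ indices of $\alpha'$ to indices of $\beta'$.

Fix the row and the pairing. For a nonzero contribution, all other indices of $\alpha'$ and $\beta'$ are determined. The $a$ joined indices have a prescribed total frequency, since $|\alpha'|=j$. This leaves at most $M^aP^{\max(a-1,0)}=O(P^{k-2})$ columns. Every absolute row sum, and hence the norm of the covariance matrix, is $O(P^{k-2})$. This proves \eqref{eq:var}.

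For a unit $F\in\mathcal H$, put $v_j=Z_j^*F$. Then $F^*X_0DX_0F=v^*G(D)v$, $\E\|v\|^2=1$ and $\E\|v\|^4\le C$. By the Cauchy--Schwarz inequality, every $D\succeq0$ satisfies
\begin{equation}\label{eq:four}
\|\E X_0DX_0\|\le\max_j\tr(\Pi_jD)+C\big(\E\|G(D)-\E G(D)\|^2\big)^{1/2}.
\end{equation}

\subsection{Condition (a)}
The ratio $L/P$ is a fixed small number. Fix a nonnegative trigonometric polynomial $\psi$ that is at least one on $[0,(1+\eta)L/P]$ and has integral at most $(1+2\eta)L/P$. Let $J$ be its degree. Then
\[
\mathsf V\preceq(1-\eta)^{-1}\mathsf{BTB}\preceq\Psi:=(1-\eta)^{-1}\,\mathsf B\,{\rm diag}\big(\psi(\tau/P)\big)\,\mathsf B .
\]
The matrix $\Psi$ has bounded norm. In the Fourier basis, it vanishes between frequencies more than $J$ apart in $\mathbb Z_P$. Its diagonal entries are at most $(1+O(\eta))L/P$ on $A^+$, and are zero elsewhere. Put $D_0=\bigoplus_q\Psi^{\otimes q}$ on $\mathcal H$. Then $\Lambda\preceq D_0$, so $\|\cS(I)\|\le\|\E X_0D_0X_0\|$.

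The main term in \eqref{eq:four} is
\[
\tr(\Pi_jD_0)=\sum_{q\le k}\frac1{q!}\sum_{\substack{\alpha=(\alpha_1,\dots,\alpha_q)\\|\alpha|=j}}\ \sum_{\pi\in S_q}\prod_{i=1}^q\Psi_{\alpha_i\alpha_{\pi(i)}} .
\]
The orders $q<k$ contribute $O(P^{k-2})$. So do the $k$-tuples in which two frequencies are within $J$ of each other. For every other tuple, only the identity permutation contributes. The number of $k$-tuples of grid frequencies in $A^+$ with total $j$ is $P^{k-1}1_{A^+}^{*k}(j/P)+O(P^{k-2})$, uniformly in $j$. Since $k\ge2$, one has $1_{A^+}^{*k}\le1_A^{*k}+O(\eta)$. Hence
\begin{equation}\label{eq:slice}
\max_j\tr(\Pi_jD_0)\le(1+O(\eta))\,T_k/P .
\end{equation}

The matrix $G(D_0)$ has at most $2kJ+1$ nonzero entries in each row. By \eqref{eq:var}, each entry has variance $O(P^{2k-3})$, so its centred $L^8$ norm is $O(P^{k-3/2})$. There are $O(P)$ such entries. The last term in \eqref{eq:four} is therefore $O(P^{1/8}P^{k-3/2})=o(P^{k-1})$. Condition (a) follows with $n=(1+O(\eta))T_k/P$, which is of order $P^{k-1}$.

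\subsection{Condition (b) and Conclusion}
Put $\zeta=\max_j\tr(\Pi_jRXR)$. Each of these $P$ traces is a nonnegative polynomial in $\xi$ of degree at most $2k$. Its mean is $\tr(\Pi_jR^2)=O(n)$, so its $L^4$ norm is $O(n)$. Since $P=O(n)$, it follows that $\E\zeta^2\le C\sqrt P\,n^2\le Cn^{5/2}$.

If $0\preceq\Delta\preceq RXR$, then $\Delta$ has rank at most $P$, and so $\|\Delta\|_{\rm HS}\le\sqrt P\|\Delta\|$. Sum \eqref{eq:var} over $j,j'$ and use \eqref{eq:four}. This gives
\[
\|\cS(\Delta)\|\le\zeta+CP^{(k-2)/2}\|\Delta\|_{\rm HS}\le\zeta+C\sqrt n\,\|\Delta\| .
\]
Lemma \ref{l:bar} now applies with $K=\lceil(1+\eta)n\rceil$. Together with \eqref{eq:X}, it proves Proposition \ref{p:exc}. \qed

\section{The Barrier Argument}\label{a:bar}
The proof of Lemma \ref{l:bar} uses the matrix Freedman inequality \cite{Tropp}. Let $U_b$ be a martingale of Hermitian $p\times p$ matrices, starting at zero. Suppose that its increments are $\preceq\omega I$, and that its predictable quadratic variation has norm at most $v$. Then
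\begin{equation}\label{eq:freed}
\Pr\Big\{\max_b\lambda_{\max}(U_b)\ge x\Big\}\le p\,\exp\Big(-\frac{x^2/2}{v+\omega x/3}\Big).
\end{equation}

\subsection{The Recursion}
Set
\[
\tau=n^{0.9},\qquad\kappa=(\sqrt\varrho-1)n,\qquad s=n/\kappa+2n^{-0.04},\qquad\theta=1/(1+s).
\]
Start from $Y_0=\kappa I$. Given $Y_{b-1}$, form $Y_b'$ by replacing each eigenvalue $a$ with $a'=\max(a-\theta,\tau)$. Define
\[
H_b=Y_b'-Y_{b-1}+\theta I\succeq0,\qquad Y_b=Y_b'+X_b,\qquad R_b=(Y_b')^{-1},\qquad\Delta_b=R_b-Y_b^{-1}.
\]
For large $n$, all $Y_b$ and $Y_b'$ are $\succeq\tau I$. Thus $a'\le a$ and $1/a'-1/a\le(a-a')/a'^2$. The eigenvalue $a'-a+\theta$ of $H_b$ vanishes unless $a'=\tau$. Consequently,
\begin{equation}\label{eq:shift}
R_b+\tau^{-2}H_b\preceq Y_{b-1}^{-1}+\theta R_b^2 .
\end{equation}

Let $\E_b$ denote expectation given $X_1,\dots,X_{b-1}$, which determine $R_b$. The matrix inversion lemma gives
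\[
\Delta_b=R_bX_b^{1/2}\big(I+X_b^{1/2}R_bX_b^{1/2}\big)^{-1}X_b^{1/2}R_b .
\]
Hence $0\preceq\Delta_b\preceq R_bX_bR_b$ and $\E_b\Delta_b\preceq\tau^{-2}I$. Also $\Delta_b\preceq R_b\preceq\tau^{-1}I$. The scalar inequality $(1+x)^{-1}\ge2\theta-\theta^2(1+x)$ gives $\E_b\Delta_b\succeq R_b\big((2\theta-\theta^2)I-\theta^2\cS(R_b)\big)R_b$. Therefore
\begin{equation}\label{eq:drift}
\cS(R_b)\preceq sI\quad\Longrightarrow\quad\E_b\Delta_b\succeq\theta R_b^2 .
\end{equation}

\subsection{Two Martingales}
Let $U_b=\sum_{i\le b}(\E_i\Delta_i-\Delta_i)$. Its increments are $\preceq\tau^{-2}I$. Since $\Delta_i^2\preceq\tau^{-1}\Delta_i$, its predictable quadratic variation is at most $K\tau^{-3}=O(n^{-1.7})$.

The map $\cS$ preserves the semidefinite order. By (a), the martingale $\cS(U_b)$ has increments $\preceq n\tau^{-2}I$. Apply (b) to $\tau R_b$ and $\tau^2\Delta_b$. This gives $\|\cS(\Delta_b)\|\le\tau^{-2}\zeta+C\sqrt n/\tau$. Whichever of the two terms is larger,
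\[
\cS(\Delta_b)^2\preceq\frac{2C\sqrt n}{\tau}\,\cS(\Delta_b)+\frac{4\zeta^2}{\tau^4}\,I .
\]
The predictable quadratic variation of $\cS(U_b)$ is therefore at most $CK(n^{3/2}\tau^{-3}+n^{5/2}\tau^{-4})=O(n^{-0.1})$. By \eqref{eq:freed}, outside an event of probability at most $n^C\exp(-cn^{0.02})$,
\begin{equation}\label{eq:event}
U_b\preceq n^{-0.84}I\quad\text{and}\quad\cS(U_b)\preceq n^{-0.04}I\qquad\text{for all }b\le K .
\end{equation}

\subsection{Induction}
On the event \eqref{eq:event}, every $b\le K$ satisfies
\begin{equation}\label{eq:ind}
Y_b^{-1}+\tau^{-2}\sum_{i\le b}H_i\preceq\kappa^{-1}I+U_b .
\end{equation}
This is clear for $b=0$. Suppose it holds for some $b<K$. By \eqref{eq:shift}, $R_{b+1}\preceq(\kappa^{-1}+\tau^{-2})I+U_b$. Hence
\[
\cS(R_{b+1})\preceq(n/\kappa+n^{-0.8}+n^{-0.04})I\preceq sI .
\]
Now \eqref{eq:shift} and \eqref{eq:drift} give $Y_{b+1}^{-1}+\tau^{-2}H_{b+1}\preceq Y_b^{-1}+\E_{b+1}\Delta_{b+1}-\Delta_{b+1}$. This proves \eqref{eq:ind} for $b+1$.

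At $b=K$, Eqn. \eqref{eq:ind} gives $\sum_iH_i\preceq\tau^2(\kappa^{-1}+n^{-0.84})I=o(n)I$. Finally,
\[
0\preceq Y_K=(\kappa-K\theta)I+\sum_bH_b+\sum_bX_b ,
\]
and $\theta\to(\sqrt\varrho-1)/\sqrt\varrho$. Thus $K\theta-\kappa=(\sqrt\varrho-1)^2n+o(n)$, which proves Lemma \ref{l:bar}. \qed

\end{document}
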